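# One Example, Global Spillover: Fine-Tuning Deep Minimum-Norm ReLU Networks with Scalar Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi et al. (2026) proved that a small local edit changes a model elsewhere *if* the tangent space of the edit overlaps that of the evaluation population. We prove that pre-training can force this overlap, with spillover of the same order as the edit.

We study fully connected ReLU networks with scalar output and no hidden biases, pre-trained on a fixed realizable task to a global minimum of the squared loss with weight decay. At large depth $L$, gradient flow on any one example, with any fixed label, ends at an affine function of the pre-trained output, up to relative error $O(\log L/\sqrt L)$. The edit therefore reaches every population of bounded scale on which that output has variance bounded below, even one orthogonal to the edited input. On a fixed binary dataset, there is a class in which flipping any one label flips the whole class. These results are uniform in the width and assume neither overlap nor lazy training.

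The main tool is that a ReLU network with unit-Frobenius-norm layers is $\sqrt2$-Lipschitz in its weights, on unit inputs, at every depth. For many examples whose labels nearly rescale the pre-trained scores, we give a depth threshold for spillover that is tight up to constants.

## 1 Introduction

A model fine-tuned on a narrow dataset often changes far outside that dataset. In emergent misalignment and weird generalization, a behavior taught on one topic appears on unrelated topics (Betley et al., 2025, 2026). The change is large, and it follows the direction of the edit.

Awasthi et al. (2026) call this *fine-tuning spillover*. They bound it from below in terms of the overlap between the tangent space of the fine-tuning examples and the tangent kernel of the evaluation population. Their theorem takes the overlap as a hypothesis, and it needs an edit small enough for training to be lazy. In their linear Gaussian example, the bound for $m$ unit edits in $d$ isotropic dimensions has order $m/d$. It vanishes when the two populations are orthogonal. This leaves a basic question:

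> *Why should a pre-trained model have large overlap between unrelated inputs, and can a single edit then change a whole population?*

**Geometric Framework.** We answer this for deep ReLU networks with scalar output and no hidden biases. Split each weight matrix into its norm and its direction. Changing the norms rescales the score on all inputs at once. Only changes of direction can make an edit selective.

We show that the norms contribute a term proportional to $L$ to the tangent kernel. All the directions together contribute a term controlled by the product of the layer norms, with no further factor of $L$. Weight decay keeps that product bounded as $L$ grows, so the global term dominates.

**Main Result.**

**Theorem 1** (Lemma 6 and Theorem 7, Informal). *Fix a pre-training task realized by a ReLU teacher with non-negative score. Every labeled finite set of distinct unit vectors is such a task. Let $f_0$ globally minimize the squared loss with weight decay over depth-$L$ networks of the above form that are at least as wide as the teacher. Fine-tune all parameters by gradient flow on any one example $(x_1,y_1)$, until convergence. If $f_0$ has standard deviation $v>0$ on an evaluation distribution, then*

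$$\textit{root-mean-square change on that distribution}\;\ge\;(1-2\varepsilon)\frac{|y_1-f_0(x_1)|}{\sqrt{1+z^2}}-2\varepsilon v .$$

*Here $z$ is the number of standard deviations separating $f_0(x_1)$ from the mean output, and $\varepsilon=O(\log L/\sqrt L)$. The hidden constant depends only on the teacher's norm, the input scale, $v$ and the size of the edit.*

Nothing in this bound measures how similar $x_1$ is to the evaluation inputs. For a classifier that fits equally frequent labels $\pm1$, flipping one training label changes the outputs by at least $\sqrt2-o(1)$ in root mean square.

**Summary of Contributions.** For the networks above:

- We prove a depth-independent Lipschitz bound in the normalized weights (Lemma 8). It implies that *any* algorithm that moves the pre-trained weights by $o(1)$ makes an essentially affine change to the outputs (Theorem 9).
- We show that gradient flow on one example is such an algorithm at large depth. This gives the spillover bound (Theorem 7) and the class-flipping result (Corollary 11).
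- For many examples whose labels nearly rescale the scores, we show that diverse examples lower the required depth (Theorem 12). For a minimum-norm fit of $N$ orthonormal inputs, editing $m$ of them carries over fully when $Lm\gg N$ and negligibly when $Lm\ll N$ (Proposition 13).

Related work is in Appendix A.

## 2 A Framework for Deep ReLU Networks

Let $\sigma(z)=\max\{z,0\}$ and $L\ge2$. A network with parameters $\theta=(W_1,\dots,W_L,b)$ computes

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\ \ (1\le l<L),\qquad g_W(x)=W_Lh_{L-1},\qquad f_\theta=g_W+b .$$

We call $g_W(x)\in\mathbb R$ the *score*. The widths are arbitrary. Unmarked norms are Euclidean or Frobenius, and $\|W\|^2=\sum_l\|W_l\|^2$. For an input distribution $P$ with finite second moments, put

$$\|u\|_P^2=\mathbb E_{x\sim P}\,u(x)^2,\qquad \kappa_P^2=\|\mathbb E_{x\sim P}\,xx^\top\|_{\rm op}.$$

A point mass at $x$ has $\kappa_P=\|x\|$, so bounds that hold for all $P$ also hold pointwise.

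**Norms and Directions.**

**Definition 2** (Norm Product). *For nonzero layers, let $s_l=\|W_l\|$ and $U_l=W_l/s_l$. The* norm product *is $C=\prod_l s_l$. The network is* balanced *if all $s_l$ equal a common value $s>0$.*

Homogeneity gives $g_W=Cg_U$. Since $|g_U(x)|\le\|U_1x\|$,

$$\|g_W\|_P\le C\kappa_P. \tag{1}$$

The pre-trained parameters are $\theta_0=(W^0,b_0)$. Their output, score, common layer norm and norm product are $f_0,g_0,s_0,C_0$. Any other network with nonzero layers can be written as

$$f_\theta=\alpha(g_0+\xi)+b_0+\beta,\qquad \alpha=\frac C{C_0},\quad \xi=C_0(g_U-g_{U^0}),\quad\beta=b-b_0. \tag{2}$$

The scalars $\alpha$ and $\beta$ describe a global change. Everything selective is contained in $\xi$.

**Gradients.** Let $M_l$ be diagonal, with entry $1$ at positive pre-activations of layer $l$, entry $0$ at negative ones, and any value in $[0,1]$ at zeros. Backpropagation computes

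$$\delta_L=1,\qquad\delta_l=M_lW_{l+1}^\top\delta_{l+1},\qquad G_l=\delta_lh_{l-1}^\top .$$

A *gradient* of $g_W(x)$ is any convex combination of such tuples $G=(G_1,\dots,G_L)$. From $h_l=M_lW_lh_{l-1}$ we get Euler's identity,

$$\langle G_l,W_l\rangle=g_W(x)\quad\text{for every }l. \tag{3}$$

Along an absolutely continuous path, for almost every $t$, we have $\frac d{dt}g_W(x)=\langle G,\dot W\rangle$ for every gradient $G$ (Bolte and Pauwels, 2021). This follows by induction over layers, because a pre-activation has derivative zero almost everywhere on its zero set.

**Fine-Tuning.** Let $S=\{(x_i,y_i)\}_{i=1}^m$. We also write $S$ for the uniform distribution on these examples. With residuals $r_i=f_\theta(x_i)-y_i$, a *gradient flow* is a locally absolutely continuous path from $\theta_0$ that satisfies, almost everywhere,

$$\dot W=-\frac1m\sum_i r_iG^{(i)},\qquad \dot b=-\frac1m\sum_ir_i, \tag{4}$$

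where $G^{(i)}$ is a gradient of $g_W(x_i)$. The chain rule gives $\frac d{dt}\frac12\|r\|_S^2=-\|\dot\theta\|^2$. Solutions exist by the standard theory of differential inclusions, and this identity rules out blow-up. Our results hold for every solution.

**Spillover Loss.**

**Definition 3** (Awasthi et al., 2026). *The spillover on an evaluation distribution $D$ is $\mathrm{Spill}_D(\theta)=\frac12\|f_\theta-f_0\|_D^2$.*

**Definition 4** (Leverage). *Let $v>0$ be the standard deviation of $f_0$ under $D$. The* leverage *of $S$ is*

$$Z=\Big(1+\|f_0-\mathbb E_Df_0\|_S^2/v^2\Big)^{1/2}.$$

Leverage depends only on the pre-trained outputs. It equals $\sqrt2$ when these have the same distribution on $S$ and on $D$.

## 3 Main Result

**Intuition in the Linear Setting.** In a deep linear network with balanced factors, gradient flow preconditions the predictor $w$ by a multiple of $I+(L-1)ww^\top/\|w\|^2$ (Arora et al., 2018). Rescaling $w$ is thus $L$ times faster than rotating it. At infinite depth, fine-tuning rescales the part of $w$ orthogonal to the data (Shachaf et al., 2021).

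**Challenges in the Non-Linear Setting.** A ReLU network has no such closed equation. Different inputs use different neurons, and activation patterns change during training. We will see that an edit moves the weights by roughly $L^{-1/2}$. The usual layer-by-layer perturbation bound (Neyshabur et al., 2018) loses a factor $\sqrt L$, so it would allow $\xi$ to be as large as the edit. We must remove this factor.

We need only the following property of the pre-trained model.

**Assumption 5** (Bounded Norm Product). *The network $\theta_0$ is balanced and $C_0\le C_*$, where $C_*\ge1$.*

Weight decay provides this with $C_*$ independent of depth. The argument is the deepening construction of Timor et al. (2023).

**Lemma 6** (Pre-Training with Weight Decay). *Let $f_*=\sigma(g_*)+b_*$, where the score $g_*$ has depth less than $L$ and norm product at most $C_*$, with $C_*\ge1$. Suppose every hidden layer of the student is at least as wide as the teacher. For any distribution $Q$ and any $\lambda>0$, every global minimizer with $W\ne0$ of*

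$$\tfrac12\|f_\theta-f_*\|_Q^2+\tfrac\lambda2\|W\|^2 \tag{5}$$

*satisfies Assumption 5 and $\|f_0-f_*\|_Q^2\le\lambda LC_*^{2/L}$.*

*Proof.* No layer of the minimizer is zero, since otherwise $W=0$ would be better. Rescaling every layer to norm $C_0^{1/L}$ preserves the function. By the AM–GM inequality, it lowers the penalty unless the network is already balanced.

Now append scalar identity layers to the teacher, pad with zeros, and balance. This represents $f_*$ at depth $L$ with norm product at most $C_*$. Comparing objectives,

$$\|f_0-f_*\|_Q^2+\lambda LC_0^{2/L}\le\lambda LC_*^{2/L}.$$

Both claims follow. ∎

The same comparison shows that a balanced network within $\lambda A$ of the minimum of (5) has $C_0\le e^AC_*$. Appendix B.1 constructs teachers for finite datasets and treats other pre-training losses.

**Theorem 7** (One-Example Edits Are Global). *Suppose Assumption 5 holds. Let $(x_1,y_1)$ be any example and let $D$ be any distribution with $v>0$. Put*

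$$R=|y_1-f_0(x_1)|,\quad\kappa=\max\{\|x_1\|,\kappa_D\},\quad\Gamma=\frac{C_*\kappa}v,\quad\varepsilon=\frac{3\Gamma\,\big(5+4\log(1+L\Gamma R^2)\big)}{\sqrt L},$$

*and suppose $\varepsilon\le1/2$. Gradient flow on this example converges to some $\widehat\theta$ with $f_{\widehat\theta}(x_1)=y_1$. In the decomposition (2) of $f_{\widehat\theta}$,*

$$\|\xi\|_D\le\varepsilon v\qquad\text{and}\qquad|\xi(x)|\le\varepsilon v\|x\|/\kappa\quad\text{for all }x. \tag{6}$$

*Moreover,*

$$\sqrt{2\,\mathrm{Spill}_D(\widehat\theta)}\ \ge\ (1-2\varepsilon)\frac RZ-2\varepsilon v. \tag{7}$$

The edit size enters $\varepsilon$ only through a logarithm. If $D=Q$ and $\lambda=o(1/L)$, Lemma 6 shows that $v$ tends to the standard deviation of the teacher.

The following lemma is the core of the proof. Forward activations shrink with the layer index and backward signals grow with it. The lemma charges the directional gradient of each layer to these changes, and the charges telescope.

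**Lemma 8** (Depth-Independent Lipschitz Bound). *Let $\|U_l\|=1$ and $\langle V_l,U_l\rangle=0$ for all $l$. Every gradient $G$ of $g_U(x)$ satisfies*

$$\langle G,V\rangle^2\le2\Big(\|V_1x\|^2+\|U_1x\|^2\sum_{l\ge2}\|V_l\|^2\Big). \tag{8}$$

*Consequently, if $U$ and $U'$ are joined by a path of length $\varphi$ in the product of unit spheres, then for every $P$,*

$$\|g_{U'}-g_U\|_P\le\sqrt2\,\kappa_P\,\varphi. \tag{9}$$

*Proof.* By convexity, we may assume that $G$ comes from one run of backpropagation. Write $g=g_U(x)$. Put $A_l=\|h_l\|^2$ for $l<L$, $A_L=g^2$, and $B_l=\|\delta_l\|^2$. For $2\le l\le L$,

$$A_l\le\|U_lh_{l-1}\|^2\le A_{l-1},\qquad B_{l-1}\le\|U_l^\top\delta_l\|^2\le B_l\le1 .$$

For unit vectors $p$ and $q$,

$$0\le\|(I-pp^\top)U_l(I-qq^\top)\|^2=1-\|U_lq\|^2-\|U_l^\top p\|^2+(p^\top U_lq)^2 .$$

Take $p$ and $q$ along $\delta_l$ and $h_{l-1}$, and multiply by $B_lA_{l-1}$. Using (3),

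$$B_lA_l+B_{l-1}A_{l-1}\le B_lA_{l-1}+g^2 .$$

If $\delta_l$ or $h_{l-1}$ vanishes, the left side is zero and the inequality still holds.

The part of $G_l$ orthogonal to $U_l$ is $G_l^\perp=G_l-gU_l$. The last inequality gives

$$\|G_l^\perp\|^2=B_lA_{l-1}-g^2\le B_l(A_{l-1}-A_l)+A_{l-1}(B_l-B_{l-1}).$$

Both differences are non-negative, $B_l\le1$, and $A_{l-1}\le A_1$. Summing,

$$\sum_{l=2}^L\|G_l^\perp\|^2\le A_1+A_1(1-B_1)=A_1(2-B_1).$$

Therefore

$$|\langle G,V\rangle|\le\sqrt{B_1}\,\|V_1x\|+\sqrt{2-B_1}\,\Big(A_1\sum_{l\ge2}\|V_l\|^2\Big)^{1/2}.$$

Cauchy–Schwarz and $A_1\le\|U_1x\|^2$ now give (8).

The right side of (8) has expectation at most $2\kappa_P^2\|V\|^2$ under $P$. To obtain (9), take $V=\dot U$, integrate the chain rule along the path, and apply Minkowski's integral inequality. ∎

**The Overlap Is Forced.** Taking $V=G^\perp$ in (8) gives $\|G^\perp\|\le\sqrt2\|x\|$. Hence the tangent kernel of any balanced network is

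$$K(x,x')=\frac L{s_0^2}\,g_0(x)g_0(x')+1+E(x,x'),\qquad|E(x,x')|\le\frac{2C_0^2}{s_0^2}\|x\|\|x'\|.$$

Under Assumption 5, any two bounded inputs with scores bounded away from zero have asymptotically collinear gradients. The leading term scales with the square of the score, so the kernel does not stay fixed during a large edit.

Lemma 8 holds at all weights, and so it also controls finite updates.

**Theorem 9** (Small Updates Are Affine, for Any Algorithm). *Let $\theta_0$ be balanced, and let $\theta$ satisfy $\|W-W^0\|\le\tau s_0$ with $\tau<1$. Then $\|\xi\|_P\le3\tau C_0\kappa_P$ for every $P$. For any fine-tuning set $S$ and any $D$ with $v>0$,*

$$\sqrt{2\,\mathrm{Spill}_D(\theta)}\ge(1-2\varepsilon)\frac{R}Z-2\varepsilon v,$$

*where $R=\|f_\theta-f_0\|_S$ and $\varepsilon=3\tau C_0\max\{\kappa_S,\kappa_D\}/v$.*

*Proof.* Put $t_l=\|W_l-W_l^0\|/s_0<1$. The angle between $W_l$ and $W_l^0$ is at most $\arcsin t_l\le\pi t_l/2$. Rotating all layers at constant speeds joins $U^0$ to $U$ by a path of length at most $\pi\tau/2$. Now (9) gives the bound on $\xi$, since $\pi/\sqrt2<3$.

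For the second claim we may assume $\varepsilon\le1/2$. Write $f_\theta-f_0=a+\alpha\xi$, where $a=(\alpha-1)g_0+\beta$. Then

$$a=\mathbb E_Da+(\alpha-1)(f_0-\mathbb E_Df_0),\qquad\|a\|_D^2=(\mathbb E_Da)^2+(\alpha-1)^2v^2 .$$

Cauchy–Schwarz at each point of $S$ gives $\|a\|_S\le Z\|a\|_D$. We also have $\alpha v\le v+\|a\|_D$. So $\alpha\xi$ has norm at most $\varepsilon(v+\|a\|_D)$ under both $S$ and $D$. It follows that

$$R\le(Z+\varepsilon)\|a\|_D+\varepsilon v,\qquad\|f_\theta-f_0\|_D\ge(1-\varepsilon)\|a\|_D-\varepsilon v .$$

Eliminate $\|a\|_D$, and use $\frac{1-2\varepsilon}Z\le\frac{1-\varepsilon}{Z+\varepsilon}\le1$. ∎

In particular, an edit with zero spillover must have

$$\frac{\|W-W^0\|}{s_0}\ge\frac{vR}{6C_0\max\{\kappa_S,\kappa_D\}\,(R+Zv)}.$$

Under Assumption 5, this distance does not shrink with depth. The distance traveled by gradient flow does.

**Lemma 10** (Movement on One Example). *Let $\theta_0$ be balanced and $R=|y_1-f_0(x_1)|$. Gradient flow on $(x_1,y_1)$ converges, fits the example, and changes its score by at most $R$. If*

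$$\tau:=\frac{5+4\log(1+LR^2/s_0^2)}{\sqrt L}<1,$$

*then the path of $W$ has length at most $\tau s_0$.*

*Proof.* Assume $R>0$, and write $u=g_W(x_1)$. By (4),

$$\dot W=-rG,\qquad\dot u=-r\|G\|^2,\qquad\dot r=-r(1+\|G\|^2).$$

So $r$ keeps its sign and tends to zero. Also $\int|r|\,dt\le R$, and $u$ moves monotonically through an interval of length at most $R$. Since $\|\dot\theta\|\le|\dot r|$, the parameters converge.

Until the path of $W$ reaches length $s_0$, every layer has norm at most $2s_0$. Then (3) gives $\|G\|\ge\sqrt L|u|/(2s_0)$.

Put $\omega=s_0/(R\sqrt L)$. When $\|G\|\le\omega$, we have $\|\dot W\|\le\omega|r|$. Otherwise we use $\|\dot W\|=|\dot u|/\|G\|$. The length is therefore at most

$$\omega R+\int_{-R/2}^{R/2}\frac{du}{\max\{\omega,\sqrt L|u|/(2s_0)\}}\ \le\ \frac{s_0}{\sqrt L}\Big(5+4\log_+\frac{LR^2}{4s_0^2}\Big)\le\tau s_0 .$$

We centered the interval of integration because the integrand is even and non-increasing in $|u|$. As $\tau<1$, the length never reaches $s_0$, and the bound holds for all time. ∎

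*Proof of Theorem 7.* By (1), $v\le\|g_0\|_D\le C_0\kappa$. Hence $\Gamma\ge1$ and

$$s_0^{-2}=C_0^{-2/L}\le(\kappa/v)^{2/L}\le\Gamma .$$

So Lemma 10 applies with $\tau\le\varepsilon/(3\Gamma)<1$. Since $3\tau C_0\kappa\le\varepsilon v$, Theorem 9 gives (6) and (7). ∎

The decomposition also identifies the direction of the spillover.

**Corollary 11** (One Example Flips a Class). *Fix finitely many distinct unit vectors with labels $\pm1$, both of which occur. For each large $L$, pre-train on them as in Lemma 6, with the teacher of Appendix B.1 and $\lambda=o(1/L)$. One of the two classes, with label $y$ say, has the following property. Gradient flow on any one of its examples, relabeled $-y$, converges to a network with output $-y+o(1)$ on every example of that class.*

*Proof.* By Lemma 6, $f_0$ fits all labels up to $o(1)$. Choose $y\in\{\pm1\}$ with $|y-b_0|\ge1$, and let $x_1$ be in that class. Then $|g_0(x_1)|\ge1-o(1)$ and $R=2+o(1)$. Theorem 7, with $D$ uniform on the dataset, gives $\xi=o(1)$ there.

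By Lemma 10, $\alpha|g_0(x_1)+\xi(x_1)|\le|g_0(x_1)|+R$, so $\alpha\le3+o(1)$. For any $x$ in the same class,

$$f_{\widehat\theta}(x)-f_{\widehat\theta}(x_1)=\alpha\big(f_0(x)-f_0(x_1)+\xi(x)-\xi(x_1)\big)=o(1).\qquad∎$$

## 4 Fine-Tuning on Many Examples

With several examples, the labels can demand a selective change, for instance by holding some outputs fixed. We consider labels that ask for roughly the same relative change in every score. This models a dataset that consistently weakens or strengthens one behavior.

Define the *normalized score* of a distribution by

$$\mu_P=\frac{\|g_0\|_P}{C_0\kappa_P}\in[0,1].$$

For $m$ orthonormal inputs, $\kappa_S=m^{-1/2}$. At a fixed score level, $\mu_S^2$ then grows linearly in $m$.

**Theorem 12** (Spillover from a Consistent Dataset). *Let $\theta_0$ be balanced with $\mu_S>0$. Write the labels as $y_i=b_0+\rho g_0(x_i)+\zeta_i$, where $\rho>0$ and $\rho\ne1$. Put $\Lambda=|\log\rho|$, and suppose*

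$$\varepsilon:=\frac{3\Lambda}{L\mu_S^2}+\frac{2\Lambda s_0^2}{L\rho\min\{1,\rho\}\|g_0\|_S^2}+\frac{\|\zeta\|_S}{\rho\|g_0\|_S}\le\frac1{10}.$$

*(a) There is a first time $T<\infty$ at which gradient flow has $\|r\|_S\le2\varepsilon\rho\|g_0\|_S$. For every $D$ with $\mu_D>0$,*

$$\|f_{\theta(T)}-(b_0+\rho g_0)\|_D\le\rho\Big(4\varepsilon+\frac{5\Lambda}{L\mu_S\mu_D}\Big)\|g_0\|_D+\varepsilon\rho\|g_0\|_S .$$

*(b) Suppose also that $\zeta=0$, the inputs are linearly independent, $C_0\le C_*$, and $|g_0(x_i)|\ge c_1>0$ for all $i$. For large $L$, the flow converges to an interpolating $\widehat\theta$ with*

$$|f_{\widehat\theta}(x)-(b_0+\rho g_0(x))|=O\big((1+\|x\|)/L\big)\quad\text{for all }x .$$

*The hidden constant and the required depth depend only on the inputs, $\rho$, $c_1$ and $C_*$.*

Thus the rescaling requested on $S$ is applied to $D$ at full strength. The bound involves $S$ and $D$ separately, and no term measures their overlap.

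*Proof of (a).* We compare the speed of the norms with the speed of the directions, as Lyu and Li (2020) do for margin maximization.

By (3) and (4), every layer satisfies $\frac d{dt}\|W_l\|^2=-2\langle r,g_W\rangle_S$. So the network stays balanced (Du et al., 2018). With $s$ the common layer norm,

$$\frac d{dt}\log\alpha=-\frac L{s^2}\langle r,g_W\rangle_S,\qquad\|\dot U\|\le\frac{\sqrt2\,\kappa_SC}{s^2}\|r\|_S,\qquad|\dot\beta|\le\|r\|_S. \tag{10}$$

For the middle bound, note that $\bar G^{(i)}=(s/C)G^{(i)}$ is a gradient of $g_U(x_i)$, and that

$$\|\dot U\|^2=-\frac C{s^2m}\sum_ir_i\langle\bar G^{(i)},\dot U\rangle .$$

Then apply Cauchy–Schwarz and (8).

By (2), the residual is

$$r=(\alpha-\rho)(g_0+\xi)+q,\qquad q=\rho\xi+\beta-\zeta. \tag{11}$$

Let $T'\in[0,\infty]$ be the first time at which $\|r\|_S\le2\|q\|_S$. Before $T'$, the vector $r-q=(1-\rho/\alpha)g_W$ is nonzero and lies within $30^\circ$ of $r$. Hence $\langle r,g_W\rangle_S$ has the sign of $\alpha-\rho$, and

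$$|\langle r,g_W\rangle_S|\ge\tfrac{\sqrt3}2\|r\|_S\|g_W\|_S .$$

So $\alpha$ moves monotonically from $1$ toward $\rho$ without crossing it. In particular $s$ stays positive, and $\log\alpha$ has total variation at most $\Lambda$.

As long as $\|\xi\|_S\le\|g_0\|_S/6$, we have $\|g_W\|_S\ge\frac56\alpha\|g_0\|_S$. Also $s^2/\alpha=s_0^2\alpha^{2/L-1}\le s_0^2/\min\{1,\rho\}$. Substituting into (10),

$$\|\dot U\|\le\frac2{L\mu_S}\Big|\frac d{dt}\log\alpha\Big|,\qquad\|r\|_S\le\frac{2s_0^2}{L\min\{1,\rho\}\|g_0\|_S}\Big|\frac d{dt}\log\alpha\Big| .$$

Integrating and applying (9), we get for every $P$,

$$\|\xi\|_P\le\frac{3\Lambda C_0\kappa_P}{L\mu_S},\qquad|\beta|\le\int_0^t\|r\|_S\le\frac{2\Lambda s_0^2}{L\min\{1,\rho\}\|g_0\|_S}. \tag{12}$$

With $P=S$, this gives $\|\xi\|_S\le\varepsilon\|g_0\|_S<\|g_0\|_S/6$. By continuity, (12) therefore holds up to $T'$. On that interval, $\|q\|_S\le\varepsilon\rho\|g_0\|_S$.

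If $T'<\infty$, it follows that $T\le T'$. If $T'=\infty$, then $\|r\|_S$ is integrable by (12), so again $T<\infty$. At time $T$, (11) gives

$$|\alpha-\rho|\le\frac{3\varepsilon\rho}{1-\varepsilon}\le4\varepsilon\rho .$$

Finally,

$$f_\theta-(b_0+\rho g_0)=(\alpha-\rho)g_0+\alpha\xi+\beta. \tag{13}$$

The claim follows from (12), $\alpha\le1.4\rho$ and $C_0\kappa_D=\|g_0\|_D/\mu_D$. ∎

*Proof of (b).* Since $c_1/\|x_1\|\le C_0\le C_*$, both $s_0$ and $s(T)$ tend to $1$. Also $\varepsilon$, $\|r(T)\|_S$ and $|\beta(T)|$ are $O(1/L)$.

After $T$, the loss does not increase. Let $c=\min\{1,\rho c_1\}/4$. While $\|\theta-\theta(T)\|\le c$, for large $L$ we have $s\in[\frac12,2]$ and

$$|g_W(x_i)|=|\rho g_0(x_i)+r_i-\beta|\ge\rho c_1/2 .$$

Each first-layer gradient has the form $\delta^{(i)}x_i^\top$, and (3) gives $\|\delta^{(i)}\|\ge\rho c_1/(4\|x_i\|)$. Let $\nu>0$ be the least eigenvalue of the Gram matrix of the inputs. Then

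$$\|\dot\theta\|^2\ge\Big\|\frac1m\sum_ir_i\delta^{(i)}x_i^\top\Big\|^2\ge\frac\nu{m^2}\sum_ir_i^2\|\delta^{(i)}\|^2\ge c_2^2\|r\|_S^2$$

for a constant $c_2>0$. Thus $\frac d{dt}\|r\|_S\le-c_2\|\dot\theta\|\le-c_2^2\|r\|_S$.

The remaining path has length at most $\|r(T)\|_S/c_2=O(1/L)$. It never leaves the ball of radius $c$, and it converges with $r=0$. In the limit, (9) and (12) give $|\xi(x)|=O(\|x\|/L)$ and $|\beta|=O(1/L)$. Then (11) gives $|\alpha-\rho|=O(1/L)$, and (13) finishes the proof. ∎

Appendix B.2 shows that the requirement $L\mu_S^2\gg1$ cannot be relaxed.

## 5 Conclusion and Limitations

In sufficiently deep scalar ReLU networks without hidden biases, minimizing the weight norm during pre-training creates the overlap that earlier spillover bounds assume. Gradient flow fits one edit within weight distance $O(\log L/\sqrt L)$, and every edit that close is global. An edit without spillover needs distance $\Omega(1)$. In this regime, keeping the update small rules out the selective edits.

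The results have four main limitations.

- We assume that pre-training reaches a bounded norm product. Global minimizers have one, but we do not show that gradient-based pre-training finds them.
- The depth must be large relative to the norm of the task. For $m$ edits among $N$ unrelated memorized inputs, it must exceed about $N/m$.
- For several examples, the dynamical result needs labels close to a rescaling. We treat discrete gradient steps only for one example (Appendix C).
- We do not cover vector outputs, hidden biases, residual connections or normalization. Whether this mechanism operates in language models remains open.

## A Related Work

**Spillover and Emergent Misalignment.** The spillover loss and the question we study come from Awasthi et al. (2026). Their theorem covers general smooth models under overlap and laziness hypotheses. Doan et al. (2021) relate forgetting to a tangent-kernel overlap. Springer et al. (2026) prove early-time safety degradation from assumed low-rank sensitivity and curvature coupling. We treat a narrower class of architectures, and for that class we derive the coupling from pre-training and follow large edits to convergence. Soligo et al. (2026) observe empirically that a broadly misaligned solution is cheaper in parameter norm than a narrow one. Theorem 9 and Lemma 10 prove a separation of this kind.

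**Linear Networks.** The preference for rescaling is known in deep linear networks (Arora et al., 2018; Atanasov et al., 2022). Its consequence for fine-tuning appears in Shachaf et al. (2021), which is the closest precursor of Theorem 12. Anguita et al. (2026) study how pre-training shapes fine-tuning in diagonal linear networks.

**Low-Rank Bias in Deep ReLU Networks.** Golowich et al. (2018) use the fact that a deep network with bounded norm product and non-negligible output has a nearly rank-one layer. Timor et al. (2023) prove that deep minimum-norm networks have low average stable rank. Jacot (2023) proves that most weight matrices are nearly low-rank, and obtains low-dimensional activations under an assumed $O(L)$ bound on the tangent kernel. These results describe weights and activations. Lemma 8 bounds the response of the function to simultaneous changes in all layers, and we know of no earlier depth-independent bound of this form. Seleznova et al. (2023) assume a class-wise block structure of the tangent kernel. Lemma 8 yields such a structure, to leading order, for the classifiers of Corollary 11.

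## B Evaluating the Conditions in Representative Settings

### B.1 Arbitrary finite datasets

Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct unit vectors with real labels $y_j$. For a large constant $M$, the functions

$$\psi_j(x)=\sigma\big(\langle x_j,x\rangle-M\|(I-x_jx_j^\top)x\|_1\big)$$

satisfy $\psi_j(x_k)=\mathbf 1\{j=k\}$. Since $|z|=\sigma(z)+\sigma(-z)$, two bias-free hidden layers of width at most $N(2d+2)$ compute all of them. Put

$$b_*=\min_jy_j,\qquad g_*=\sum_j(y_j-b_*)\psi_j\ge0 .$$

This is a depth-three teacher for Lemma 6. Its norm product is at most $c(\max_jy_j-\min_jy_j)$, where $c$ depends only on the inputs.

The construction also covers any pre-training loss that depends only on the outputs at these inputs, such as the logistic loss. Given a global minimizer with weight decay and $W\neq0$, apply it to the labels $f_0(x_j)$. The deepened teacher has the same data loss. So the proof of Lemma 6 gives Assumption 5 with

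$$C_*=\max\big\{1,\ c\,(\max_jf_0(x_j)-\min_jf_0(x_j))\big\}.$$

### B.2 Orthogonal inputs and the depth threshold

Give the basis vectors $e_1,\dots,e_N$ the label $1$, and give the origin the label $0$. Consider the width-one network with $b_0=0$, first layer $s_0N^{-1/2}(1,\dots,1)$, and all later layers equal to $s_0=N^{1/(2L)}$.

This is a minimum-norm interpolant among depth-$L$ networks of every width. Indeed, the origin forces $b=0$, and then (1) forces $C\ge\sqrt N$.

**Proposition 13.** *Let $m\le N/2$ and $L\ge\max\{2,\log_2N\}$. Fine-tune this network by gradient flow on $e_1,\dots,e_m$ with label $1/2$, so that $L\mu_S^2=Lm/N$.*

1. *If $Lm/N$ exceeds a large enough universal constant, then at the time $T$ of Theorem 12, every $e_j$ with $j>m$ has output $\frac12+O\big(\frac N{Lm}\big)$.*
2. *If $Lm\le N/2$, then at all times these outputs are within $(L+4)m/N$ of $1$.*

*Proof.* For part 1, apply Theorem 12(a) with $\rho=1/2$ and $D$ uniform on $e_{m+1},\dots,e_N$. Here $\mu_D\ge\mu_S$ and $s_0^2\le2$, so the error is $O(N/(Lm))$. The outputs on these inputs are all equal.

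For part 2, the flow is smooth while the weights are positive. By symmetry, the first $m$ input weights share a value $w$, and the later layers share a value $s$. The other input weights stay fixed. With $r=ws^{L-1}+b-\frac12$,

$$\dot w=-rs^{L-1}/m,\qquad\dot s=-rws^{L-2},\qquad\dot b=-r .$$

The residual stays positive, so all three quantities decrease. Hence $ws^{L-1}\ge\frac12$, and the weights remain positive.

The quantity $s^2-mw^2$ is conserved, so $s^2\ge s_0^2(1-m/N)$. Each off-target score therefore satisfies

$$1\ge(s/s_0)^{L-1}\ge1-Lm/N\ge\tfrac12 .$$

Finally, $\dot b=m\dot w/s^{L-1}$ gives $|b|\le2m\,w(0)/s_0^{L-1}=2ms_0^2/N\le4m/N$. ∎

Some control of the parameterization is also necessary. Multiply the first layer of this network by $t$ and the second by $1/t$. The function is unchanged, but the same conservation argument bounds the off-target change by $O(t^2)$ as $t\to0$, at any fixed depth.

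## C Discrete Gradient Steps

**Proposition 14.** *Suppose Assumption 5 holds, $|g_0(x_1)|\ge c_1>0$, and $y_1=b_0+\rho g_0(x_1)$ with $\rho>0$ and $\rho\ne1$. There are $c>0$ and $L_0$, depending only on $\|x_1\|,\rho,c_1,C_*$, such that the following holds for $L\ge L_0$. Gradient descent on $(x_1,y_1)$ with step size $0<\eta\le c/L$ converges to an interpolant with*

$$\|\widehat W-W^0\|\le\frac{Hs_0}{\sqrt L},\qquad H=\frac{2|1-\rho|}{\min\{1,\rho\}} .$$

*Hence Theorem 9 applies with $\tau=H/\sqrt L$.*

*Proof.* Write $u=g_W(x_1)$, and assume by symmetry that its initial value $u_0$ is positive. As in Theorem 12(b), $s_0\to1$. Consider the ball of radius $2Hs_0/\sqrt L$ around $W^0$.

On this ball, $s_l=s_0(1+O(L^{-1/2}))$ and $\sum_l|s_l/s_0-1|\le2H$. So $\alpha=\Theta(1)$, and Theorem 9 shows that $u$ is positive and $\Theta(1)$. By (3), the radial part of a gradient in layer $l$ is $uW_l/s_l^2$. By Lemma 8, the remaining parts have total norm $O(1)$. Thus $\|G-uW^0/s_0^2\|=O(1)$. For gradients $G,G'$ at any two points of the ball, with scores $u,u'$, it follows that

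$$\langle G,G'\rangle=\big(1+O(L^{-1/2})\big)\,Luu'/s_0^2. \tag{14}$$

Suppose inductively that $|r|\le|r_0|$ and that the path of $W$ so far has length at most $Hs_0/\sqrt L$. The next step has length $\eta|r|\|G\|=O(c/\sqrt L)$, so for small $c$ it stays in the ball.

By the chain rule, this step changes $u$ by $-\eta r\langle G,\widetilde G\rangle$, where $\widetilde G$ is the average gradient along the step. It changes $b$ by $-\eta r$. By (14), for small $c$ the residual is multiplied by a factor in $[\frac12,1-\eta]$.

The score is monotone along each step, again by (14), and it moves in the same direction as $b$. Since the residual keeps its sign, $u$ stays between $u_0$ and $\rho u_0$. The ratio of the step length to the change in $u$ is then

$$\frac{\|G\|}{\langle G,\widetilde G\rangle}\le\frac{2s_0}{\sqrt L\,\min\{1,\rho\}\,u_0}.$$

The total change in $u$ is at most $|1-\rho|u_0$, so the total length is at most $Hs_0/\sqrt L$. This closes the induction. The residual decays geometrically, so the iterates converge to an interpolant. ∎
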